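# One Regression Rule Is Nearly Minimax for Every Sample Sequence in Every Metric Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sequential estimation of a 1-Lipschitz regression function from labels in $[0,1]$, under cumulative squared error, in an arbitrary separable metric space. Each sample sequence has its own minimax risk: the risk of the best rule designed with the entire sequence known in advance. Our main result is that a single rule, which sees the samples one at a time, attains this risk on every sequence up to a factor $C^{\log^* n}$. Here $C$ is a universal constant and $\log^*$ is the iterated logarithm. No assumption on dimension or total boundedness is made, and the bound holds in expectation even when the samples depend on past labels. Thus, up to this factor, no sequence is harder than i.i.d. sampling from its own empirical distribution. The rule comes from a minimax argument and is not computationally efficient. We also show that for $k$-nearest neighbor estimation, with $k$ chosen from the sample locations and without feedback, the corresponding worst-case factor is $(\log n)^{2+o(1)}$, the lower bound holding for infinitely many $n$.**

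***Index Terms*—Arbitrary sampling, individual sequences, nonparametric regression, minimax risk, metric entropy, nearest neighbor, feedback.**

## I. Introduction

Samples $X_1,X_2,\dots$ arrive from a metric space, and each is followed by a noisy label with conditional mean $m(X_t)$. We must estimate $m(X_t)$ before its label appears, knowing only that $m$ is Lipschitz. Some sample sequences make this task much easier than others. This paper asks whether one rule can do as well on each sequence as a rule built for that sequence alone.

Cover [6] analyzed nearest neighbor (NN) estimation for independent and identically distributed (i.i.d.) samples. Kulkarni and Posner [15] bounded its cumulative risk for arbitrary sequences by the covering numbers of the underlying set. Their rates agree with the i.i.d. rates, which suggests that arbitrary sampling is no harder than i.i.d. sampling. That comparison, however, is between the worst sequence and the worst distribution.

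Later work chose the number of neighbors from the data [16] and adapted to intrinsic dimension [13], [14]. Worst-case rates for arbitrary labels were studied in [11], [18]. Regret bounds in terms of the Rademacher complexity of the observed sequence were obtained in [10] under martingale decoupling conditions. Consistency of NN rules under adaptive sampling is studied in [4], [7], and [4] shows that feedback from the labels can make the $k_n$-NN rule inconsistent. When the design is known, cumulative minimax risk is governed by metric entropy [17], [20]. We know of no earlier result that matches this benchmark sequence by sequence, in general metric spaces, without knowledge of the design.

Such a result is false for general function classes. Consider step functions on $[0,1]$ that jump once from $1/4$ to $3/4$. On any known sequence the cumulative risk is $O(\log n)$. If the samples are revealed one at a time and perform a bisection search for a uniformly distributed jump, every rule has risk at least $n/16$. We show that for Lipschitz functions this gap almost vanishes in every metric space.

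Section II formulates the problem and defines the entropy of a sample sequence. Section III recalls, with proof, that this entropy determines the minimax risk for a known sequence and for i.i.d. sampling from its empirical distribution. Section IV gives a method for bounding the entropy from below using many scales at once. Section V contains the main result, Theorem 2. Section VI determines how far NN estimation can be from the benchmark.

## II. Problem Formulation and Preliminaries

### A. Estimation Problem and Risks

Let $(\mathcal X,\rho)$ be a separable metric space, and let $\mathcal L$ be the set of 1-Lipschitz functions from $\mathcal X$ to $[0,1]$. Hölder conditions with exponent $0<\alpha\le1$ and constant $K$ are covered by using the metric $K\rho^\alpha$.

*Assumption 1:* The labels lie in $[0,1]$, and there is $m\in\mathcal L$ such that for all $t$
$$E[Y_t\mid X_1,\dots,X_t,Y_1,\dots,Y_{t-1}]=m(X_t).$$

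The samples may depend on $m$ and on earlier labels. A *rule* computes $\hat m_t\in[0,1]$ from $X_1,\dots,X_t,Y_1,\dots,Y_{t-1}$. Its cumulative risk is
$$R_n=E\sum_{t=1}^n(\hat m_t-m(X_t))^2 .$$
This is its cumulative prediction error in excess of the Bayes risk.

For a fixed sequence $x^n=(x_1,\dots,x_n)$, let $R^*(x^n)$ be the infimum over rules of the supremum of $R_n$ over $m$ and label processes satisfying Assumption 1. The minimizing rule may depend on all of $x^n$. Define $R^{\rm iid}(x^n)$ in the same way for $n$ i.i.d. pairs whose samples follow the empirical distribution of $x^n$.

### B. Entropy of a Sample Sequence

Let $\mathcal N(r)$ be the least number of closed Euclidean balls of radius $r$ that cover $\{(m(x_t))_{t\le n}:m\in\mathcal L\}\subset\mathbb R^n$.

*Definition 1:* For $\beta>0$, let
$$H_\beta(x^n)=\inf_{r>0}\{\beta r^2+\log\mathcal N(r)\}.$$
The *entropy* of the sequence is $H=H_1$.

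A Lipschitz function on a subset, with values in $[0,1]$, extends with the same constant and with values in $[0,1]$. Hence $H$ depends only on the pairwise distances, and is defined for any finite pseudometric space. It does not depend on the order of the samples. The constant functions give $\mathcal N(r)\ge\sqrt n/(2r)$, so
$$H(x^n)\ge\tfrac17+\tfrac12\log n.\tag{1}$$

### C. Conventions

The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural unless marked. We write $\log^*n$ for the least $k\ge1$ such that $k$ applications of $\log_2$ bring $n$ to at most 1. Mutual information is denoted by $I$.

We use two standard facts. First, if $\omega_1,\omega_2,\dots$ are independent, then
$$\sum_k I(\omega_k;Z)\le I((\omega_k)_k;Z).\tag{2}$$
Second, given countably many rules with prior probabilities $\pi_k$, their exponentially weighted average has cumulative squared prediction error at most that of rule $k$ plus $2\log(1/\pi_k)$, on every label sequence [5, Sec. 3.3]. Under Assumption 1 the same comparison holds for $R_n$.

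## III. Known Sequences and I.I.D. Sampling

The following is a version of the classical entropy characterization of cumulative risk [17], [20].

*Theorem 1:* For every sequence, both $R^*(x^n)$ and $R^{\rm iid}(x^n)$ lie between $cH(x^n)$ and $4H(x^n)$.

*Proof:* Exponential weighting of a $2r$-net of at most $\mathcal N(r)$ members of $\mathcal L$ has risk at most $4r^2+2\log\mathcal N(r)$ in either problem.

Conversely, suppose a rule has risk at most $R$ for all $m$. The first round forces $R\ge1/4$. Let $P_m$ be the law of the data with Bernoulli labels of mean $1/4+m/2$. Clip the predictions to $[1/4,3/4]$ and use them as conditional label probabilities. This defines a law $Q$ with Kullback–Leibler divergence $\mathrm{KL}(P_m\|Q)\le6R$ for every $m$.

Put $M=\lceil5e^{12R}\rceil$ and $r^2=8\log(2M)$. Suppose $M$ members of $\mathcal L$ have mutual Euclidean distances exceeding $r$ on $x^n$. In either problem their laws have pairwise Bhattacharyya coefficients at most $e^{-r^2/8}$. Maximum likelihood decoding therefore errs with probability at most $1/2$. Fano's inequality gives $\frac12\log M-\log2\le6R$, a contradiction. Thus $\mathcal N(r)<M$, and $H\le9\log(2M)\le CR$. ∎

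## IV. Lower Bounds on the Entropy

In this section we fix a finite pseudometric space and a weight $\beta>0$. Fix the constants
$$c_1=\frac14\int_0^{1/2}4^{-y^{-8}}dy,\qquad c_0=(c_1/16)^2,$$
and a number $\theta\le1/2$ with $1/\theta$ an integer and $72\theta^2\le c_0/2$.

*Definition 2:* A *hard field at scale $\delta$* on a set $S$ is a random function $g:S\to[0,1]$, determined by a finite-valued random variable $\omega$, with two properties. Every realization is $(1/\delta)$-Lipschitz, and for every finite-valued $Z$ jointly distributed with $\omega$,
$$\beta\delta^2\,\#\{s\in S:E\operatorname{Var}(g(s)\mid Z)\le c_0\}\le I(\omega;Z).\tag{3}$$

By (2), independent hard fields at scale $\delta$, on sets at mutual distance at least $\delta$, form a hard field on the union.

Combining different scales is more delicate, because Lipschitz constants add. The idea is that a coarse field can be turned down wherever many points of a much finer scale are available to observe it. Elsewhere the finer points can be discarded.

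*Proposition 1:* Suppose disjoint sets $S_1,\dots,S_J$ carry hard fields at scales $\delta_j=\delta\theta^j$, where $0<\delta\le1$. Then
$$\beta\sum_j|S_j|\delta_j^2\le C^{\log^*J}H_\beta .$$

*Proof:* A point $s\in S_j$ has class $j$, scale $\delta(s)=\delta_j$, and weight $w(s)=\delta_j^2$. Call a subset of $\bigcup_jS_j$ *$(L,\gamma)$-separated* if its classes are divided into groups, each an interval of at most $L$ classes, such that points $s,u$ in different groups satisfy
$$\rho(s,u)\ge2\gamma\max\{\delta(s),\delta(u)\}.$$

*Step 1: Selection of points.* We seek an $(L,\gamma)$-separated set $S'$ in which each $s$ has $L^2$ *witnesses*. These are points of the space within distance $2\theta\gamma\delta(s)$ of $s$, and no witness may be shared.

The whole union is $(J,1)$-separated. Suppose the current set is $(L,\gamma)$-separated. If $L=1$, each point is its own witness and we stop. Otherwise, cut each group into consecutive blocks of $L'=\lceil\log_2L\rceil$ classes, the last possibly shorter. Keep either all odd-numbered or all even-numbered blocks, whichever choice has more weight.

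Now let each kept point $s$ in turn claim as many points as it can, up to $L^2$. It may claim only unclaimed points that lie in later kept blocks of its group and within distance $2\theta\gamma\delta(s)$. Since $L^2\theta^{2L'+2}\le1/4$, the claimed points carry at most a quarter of the kept weight.

If the points that obtained $L^2$ claims carry at least half of the kept weight, take them as $S'$ and stop. Otherwise, retain the unclaimed points that obtained fewer than $L^2$ claims. They carry at least a quarter of the kept weight. Each of them exhausted its candidates, so they form an $(L',\theta\gamma)$-separated set with the blocks as groups. Repeat with this set.

The procedure stops after $O(\log^*J)$ rounds, with
$$\gamma\ge C^{-\log^*J},\qquad w(S')\ge C^{-\log^*J}\sum_j|S_j|\delta_j^2.\tag{4}$$

*Step 2: Superposition.* Take the fields $g_j$ with independent $\omega_j$, and extend each to the whole space. Let $\chi_j(x)=(1-\rho(x,S'\cap S_j)/(\gamma\delta_j))_+$, which is zero if the set is empty. Put
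$$h_j=\gamma\delta_j\chi_jg_j,\qquad F=\frac1{4L}\sum_jh_j .$$
Each $h_j$ is 2-Lipschitz. The terms that are nonzero at a given point belong to one group, so at most $2L$ terms matter for any pair of points. Hence $F$ is 1-Lipschitz, and its values lie in $[0,1]$.

Let $\hat F$ be the center nearest to $F$ in an optimal cover of radius $r$. Put $Z_j=(\hat F,\omega_1,\dots,\omega_{j-1})$. If $u$ is a witness of $s\in S'\cap S_j$, then
$$\left|\frac{4LF(u)-\sum_{i<j}h_i(u)}{\gamma\delta_j}-g_j(s)\right|\le6\theta .$$
Here $4\theta$ comes from $h_j(u)-h_j(s)$, and $2\theta$ from the finer terms. Replace $F$ by $\hat F$ and average over the $L^2$ witnesses. The result is a function of $Z_j$, so
$$w(s)\,E\operatorname{Var}(g_j(s)\mid Z_j)\le\frac{c_0}2w(s)+\frac{32}{\gamma^2}E\sum_{u\text{ witness of }s}(F(u)-\hat F(u))^2 .$$
Witnesses are not shared. Thus the points whose expected conditional variance exceeds $c_0$ have total weight at most $w(S')/2+32r^2/(c_0\gamma^2)$. By (3) and independence, $\beta$ times the weight of the other points is at most
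$$\sum_jI(\omega_j;Z_j)=I(\omega_1,\dots,\omega_J;\hat F)\le\log\mathcal N(r).$$
It follows that $\beta w(S')\le C\gamma^{-2}H_\beta$, and (4) completes the proof. ∎

## V. Arbitrary Sampling

*Theorem 2:* There are a universal constant $C$ and a single rule, using only past labels and the distances between observed samples, with the following property. For every separable metric space, every process satisfying Assumption 1, and every $n$,
$$R_n\le C^{\log^*n}\,E\,H(X_1,\dots,X_n).$$
In particular, for every fixed sequence, after adjusting $C$,
$$R_n\le C^{\log^*n}\min\{R^*(x^n),R^{\rm iid}(x^n)\}.$$

The minimax theorem will reduce this to a bound on a Bayes risk. To obtain that bound, we introduce a helper who reveals any information that costs less than the uncertainty it removes. The uncertainty that remains is then expensive to remove, and so it produces hard fields. These fields arise at different times. We show that enough of them can be combined by Proposition 1.

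### A. Spread and Stable Laws

We need a measure of uncertainty that is more sensitive to rare values than the variance. Let $b(p)=(p(1-p))^{1/4}$. For a finite-valued $U\in[0,1]$, define its *spread*
$$\sigma(U)=\int b(P(U>a))\,da .$$
Write $\sigma(U\mid Z)$ for the spread of the conditional law, and put
$$\Gamma(U;Z)=\sigma(U)^2-E\,\sigma(U\mid Z)^2 .$$

*Lemma 1:* We have $\operatorname{Var}U\le\sigma(U)^2<1$ and $|\sigma(U)-\sigma(U')|\le2\|U-U'\|_\infty$. Moreover, let $\tau_a$ be the total variation distance between the laws of $Z$ given $U>a$ and given $U\le a$, taken as zero if either event is null. Then
$$\Gamma(U;Z)\ge\frac{\sigma(U)}4\int b(P(U>a))\,\tau_a^2\,da\ge0.\tag{5}$$

*Proof:* The variance bound follows from Minkowski's inequality applied to $U=\int_0^11\{U>a\}\,da$. Also $b\le2^{-1/2}$. If $q$ is the quantile function of $U$, then $\sigma(U)=-\int_0^1q\,b'$. Since $\int|b'|=\sqrt2$, the second claim follows.

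Let $\kappa_a$ be the Bhattacharyya coefficient of the two conditional laws of $Z$. Bayes' formula gives
$$E\,b(P(U>a\mid Z))^2=b(P(U>a))^2\kappa_a .$$
Furthermore, $\sqrt{\kappa_a}\le(1-\tau_a^2)^{1/4}\le1-\tau_a^2/4$. By Minkowski's inequality,
$$y:=\big(E\sigma(U\mid Z)^2\big)^{1/2}\le\int b(P(U>a))(1-\tau_a^2/4)\,da .$$
Now use $\sigma^2-y^2\ge\sigma(\sigma-y)$. ∎

In particular, the squared conditional spread is a supermartingale along any finite filtration.

*Definition 3:* The law of a finite-valued vector $f=(f_s)$ with entries in $[0,1]$ is *$\beta$-stable* if every finite-valued $Z$ satisfies
$$\beta\sum_s\Gamma(f_s;Z)\le I(f;Z).$$

The next lemma is in the spirit of the measure decompositions of Austin [1] and Eldan [9].

*Lemma 2:* For every such vector $f$ there is a finite-valued $M$ such that all conditional laws of $f$ given $M$ are $\beta$-stable and $I(f;M)\le\beta\sum_s\Gamma(f_s;M)$.

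*Proof:* For a law $\nu$ on the finite range of $f$, let $\Psi(\nu)$ be $\beta\sum_s\sigma_\nu(f_s)^2$ minus the Shannon entropy of $\nu$. Among all representations of the law of $f$ as a finite mixture, minimize the average of $\Psi$. The minimum is attained, by continuity and Carathéodory's theorem. Let $M$ name the component. An unstable component could be split further to lower the average. Comparison with the trivial mixture gives the stated inequality. ∎

We now turn a stable law into a hard field. To handle laws whose spread comes from rare values, we take a weighted maximum of independent copies, a device borrowed from max-stable processes [8].

*Lemma 3:* Let $f$ be a random 1-Lipschitz function on a finite pseudometric space, with a $\beta$-stable law. Suppose $\sigma(f_s)\ge\epsilon>0$ for all $s$ in a set $Q$. Then a subset containing at least half of $Q$ carries a hard field at scale $c_2\epsilon$, where $0<c_2\le1/16$ is universal.

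*Proof:* Let $\mu_s$ be the smallest median of $f_s$. It is 1-Lipschitz in $s$. For each $s\in Q$, one choice of sign makes $e_s=(\pm(f_s-\mu_s))_+$ satisfy
$$\int_0^\infty P(e_s>a)^{1/4}da\ge\epsilon/2 .$$
Fix a sign that works for at least half of $Q$, and restrict attention to those points. Note that $P(e_s>0)\le1/2$. Put $\lambda_s=(Ee_s^8)^{1/8}$. By Markov's inequality the integral above is at most $2\lambda_s$, so $\lambda_s\ge\epsilon/4$.

Choose an integer $K\ge256\max_s\lambda_s^{-8}$. Let $\omega=(f^1,\dots,f^K)$ consist of independent copies of $f$, with corresponding $e^k$, and define
$$g(s)=\min\Big\{1,\ \max_{k\le K}\frac{e^k_s}{k^{1/8}\lambda_s}\Big\}.$$
Both $\max_kk^{-1/8}e^k_s$ and $\lambda_s$ are 2-Lipschitz in $s$. Hence $g$ is $(16/\epsilon)$-Lipschitz.

Fix $s$. For $0<y<1$, let $A_k(y)=\{e_s^k>yk^{1/8}\lambda_s\}$ and $p_k(y)=P(A_k(y))\le1/2$. The variable $(e_s/\lambda_s)^8$ has mean 1, is at most $K$, and vanishes with probability at least $1/2$. Therefore
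$$\tfrac12\le\sum_kp_k(y)\le y^{-8},\qquad P(g(s)\le y)=\prod_k(1-p_k(y))\ge4^{-y^{-8}} .$$
For $z\in[1/2,1)$, let $W_z=\sum_k1_{A_k(z)}$. Its variance is at most 256. By independence,
$$\operatorname{Cov}\big(1\{g(s)>y\},1_{A_k(z)}\big)=P(g(s)\le y)\big[p_k(z)-P(A_k(z)\mid A_k(y)^c)\big].$$
The bracket is nonnegative, and it equals $p_k(z)$ when $y\le z$. Summing over $k$ and integrating over $y$ gives $\operatorname{Cov}(g(s),W_z)\ge2c_1$.

Suppose that $E\operatorname{Var}(g(s)\mid Z)\le c_0$, and let $\hat g=E[g(s)\mid Z]\in[0,1]$. Let $\tau_k(z)$ be the total variation distance between the laws of $Z$ given $A_k(z)$ and given its complement. Then
$$\sum_kp_k(z)\tau_k(z)\ge\operatorname{Cov}(\hat g,W_z)\ge2c_1-16\sqrt{c_0}=c_1 .$$
By the Cauchy–Schwarz inequality, $\sum_kp_k(z)\tau_k(z)^2\ge c_1^2/256$. Apply (5) to each copy, substituting $a=\mu_s\pm zk^{1/8}\lambda_s$ and using $b(p)\ge p$ for $p\le1/2$. This gives
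$$\sum_k\Gamma(f^k_s;Z)\ge\frac{\epsilon^2}{16}\int_{1/2}^1\sum_kp_k(z)\tau_k(z)^2dz\ge(c_2\epsilon)^2,$$
with $c_2=c_1/100$. Finally, stability and (2) give
$$\beta\sum_s\sum_k\Gamma(f^k_s;Z)\le\sum_kI(f^k;Z)\le I(\omega;Z).$$
All terms on the left are nonnegative, so (3) follows. ∎

### B. Choice of a Common Time

Each sample remains uncertain for some period after its arrival. We need to form well-separated clusters whose members are all uncertain at one time. The recursion below adapts an idea of Beimel, Nissim, and Stemmer [3] from differential privacy.

*Lemma 4:* For each $N$ there is $\eta_N\in[C^{-\log^*N},1/3]$ with the following property. Take any finite list of nonincreasing functions $G:\{0,\dots,N\}\to[0,1]$ with $G(0)=1$ and $G(N)=0$. One can select at least a fraction $\eta_N$ of the list, and assign a time $T$ to each selected function, so that:

1. $G(T)\ge\eta_N$ and $G(T+1)\le1-\eta_N$;
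2. selected functions with different times are at least $\eta_N$ apart in the supremum norm.

*Proof:* Regard $G(i)$ as the mass that a probability measure on $\{0,\dots,N-1\}$ gives to $[i,\infty)$. If $N\le3$, each measure has an atom of mass at least $1/3$. Select the functions sharing the most common such atom, and take $\eta_N=1/3$.

For $N\ge4$, put $L=\lceil\log_2N\rceil$ and $\eta'=\eta_{L+1}$, noting that $L+1<N$. Let $a_\ell$ be the largest mass of a dyadic subinterval of $\{0,\dots,2^L-1\}$ at depth $\ell$. Set $G'(\ell)=(4a_\ell-3)_+$ for $\ell\le L$, and $G'(L+1)=0$. The map $G\mapsto G'$ is 8-Lipschitz.

Apply the inductive hypothesis to the functions $G'$. Each selected function receives a depth $\ell$, at which there is a unique interval of mass greater than $3/4$. If $\ell=L$, this interval is a point, which we take as $T$.

If $\ell<L$, each half of the interval has mass at most $1-\eta'/4$. Consider the cuts at the left end, the middle, and the right end of the interval. One of them has mass at least $\eta'/8$ on both sides. Indeed, if less than $\eta'/8$ lies to the right of the middle, then more than $\eta'/8$ lies to the left of the interval, and symmetrically. Keep the functions for which the most commonly successful of the three cuts works. Let $T$ be the first point to the right of that cut.

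At least a fraction $\eta'/3$ of the list survives. Functions with different times have either different depths or different intervals at the same depth. They are at least $\eta'/8$ apart in the first case, and at least $1/4$ apart in the second. Thus $\eta_N=\eta'/8$ works. The recursion has $O(\log^*N)$ levels. ∎

### C. Bound on the Bayes Risk

Fix $n$. A *scenario* is a law for a triple $(D,f,B)$ of the following kind. The matrix $D$ is a pseudometric on $\{1,\dots,n\}$, and the vector $f$ is 1-Lipschitz for $D$. Both have entries in $\{0,1/n,\dots,1\}$. The vector $B$ lies in $\{0,1\}^n$. With $\mathcal F_t$ generated by $(D_{su})_{s,u\le t}$ and $B_1,\dots,B_{t-1}$, we require
$$f_t\le E[B_t\mid\mathcal F_t,f_1,\dots,f_t]\le f_t+1/n.\tag{6}$$

*Lemma 5:* In every scenario, the predictions $p_t=E[B_t\mid\mathcal F_t]$ satisfy
$$E\sum_t(p_t-f_t)^2\le C^{\log^*n}EH(D).$$

*Proof:* Divide each round into $n$ steps. Thus step $i\le N=n^2$ belongs to round $t(i)=\lceil i/n\rceil$ and has value $\varphi_i=f_{t(i)}$. The distance $\rho$ between two steps is the $D$-distance between their rounds. With $\beta=1/n$, the space of steps has $H_\beta\le H(D)$.

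*Step 1: The helper.* At step $i$, consider the conditional law of $(\varphi_1,\dots,\varphi_i)$ given $\mathcal F_{t(i)}$ and the earlier messages $M^{i-1}=(M_1,\dots,M_{i-1})$. Apply Lemma 2 to this law, using fresh randomness, to produce a message $M_i$. The messages serve only in the analysis and do not affect $(D,f,B)$.

Let $\mathcal G_i$ be generated by $\mathcal F_{t(i)}$ and $M^i$. The conditional law $\nu_i$ of $(\varphi_1,\dots,\varphi_i)$ given $\mathcal G_i$ is $\beta$-stable. For $s\le i$, put $\sigma_i(s)=\sigma(\varphi_s\mid\mathcal G_i)$, and define
$$\Phi_i=\beta E\sum_{s\le i}\sigma_i(s)^2,\qquad V=\beta E\sum_{s\le N}\sigma_s(s)^2 .$$
Let $I_i=I(\varphi_1,\dots,\varphi_i;M_i\mid\mathcal F_{t(i)},M^{i-1})$. By Lemmas 1 and 2,
$$I_i\le\Phi_{i-1}-\Phi_i+\beta E\,\sigma(\varphi_i\mid\mathcal F_{t(i)},M^{i-1})^2 .$$
The last term is at most $\beta$ at the first step of a round. At every other step it equals $\beta E\sigma_{i-1}(i-1)^2$. Hence $\sum_iI_i\le1+V$.

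*Step 2: Removing the helper.* Let $q_t=E[B_t\mid\mathcal G_{nt}]$. Given $\mathcal F_t$ and $f_1,\dots,f_t$, the messages $M^{nt}$ are independent of $B_t$. By (6), $q_t$ is therefore within $1/n$ of $E[f_t\mid\mathcal G_{nt}]$. Since conditioning reduces expected variance, Lemma 1 also gives $\sum_tE\operatorname{Var}(f_t\mid\mathcal G_{nt})\le V$. By Pinsker's inequality and the chain rule,
$$\begin{aligned}2E\sum_t(p_t-q_t)^2&\le\sum_i\sum_{t\ge t(i)}I(M_i;B_t\mid\mathcal F_t,M^{i-1})\\&\le\sum_iI(M_i;D,f,B\mid\mathcal F_{t(i)},M^{i-1})=\sum_iI_i .\end{aligned}$$
Consequently,
$$E\sum_t(p_t-f_t)^2\le C(1+V).\tag{7}$$

*Step 3: Discarding revivals.* Let $J\ge1$ be least with $\theta^J\le1/n$. For $1\le j\le J$, give step $s$ class $j$ and size $\epsilon_s=\theta^j$ if $\theta^j\le\sigma_s(s)<\theta^{j-1}$. Steps without a class contribute at most 1 to $V$.

Put $\eta=\eta_{N+1}$. Say that a classified step $s$ *revives* if there are $s\le i\le i'$ with $\sigma_i(s)<\eta\epsilon_s/2$ and $\sigma_{i'}(s)\ge\eta\epsilon_s$. Apply the maximal inequality to the supermartingale $\sigma_i(s)^2$, starting at the first time $i\ge s$ with $\sigma_i(s)<\eta\epsilon_s/2$. It shows that revival has probability at most $1/4$ given $\mathcal G_s$. Let $\Omega$ be the set of classified steps that do not revive. Then
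$$V\le1+C\,E\Big[\beta\sum_{s\in\Omega}\epsilon_s^2\Big].\tag{8}$$

*Step 4: A sample path bound.* Fix a realization. The matrix $D$ and all the laws $\nu_i$ are now deterministic objects. Fix a class $j$ and put $\epsilon=\theta^j$. For $s\in\Omega$ in this class, define
$$G_s(i)=\min\Big\{1,\ \epsilon^{-1}\max_{\max(i,s)\le i'\le N}\sigma_{i'}(s)\Big\}\quad(0\le i\le N),\qquad G_s(N+1)=0 .$$
This function is nonincreasing and equals 1 for $i\le s$. For two such steps $s<u$, we claim that
$$\|G_s-G_u\|_\infty\le2\rho(s,u)/\epsilon.\tag{9}$$
For $i\ge u$ this follows from Lemma 1. For $i<u$, we have $G_u(i)=1$ and $G_s(i)\ge G_s(u)\ge1-2\rho(s,u)/\epsilon$.

Apply Lemma 4 to these functions, and form a cluster from the selected steps with each time $T$. By (9), different clusters are at least $\eta\epsilon/2$ apart.

Suppose $s$ has time $T$. Since $G_s(T+1)<1$, we have $T\ge s$. Since $G_s(T)\ge\eta$ and $s$ does not revive, we have $\sigma_T(s)\ge\eta\epsilon/2$. Lemma 3, applied to $\nu_T$, thus gives a hard field at scale $\delta_j=c_2\eta\theta^j/2$ on at least half of the cluster.

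Independent fields on the different clusters combine into one hard field. It covers at least a fraction $\eta/2$ of the class-$j$ steps in $\Omega$. Proposition 1 now gives
$$c\,\eta^3\beta\sum_{s\in\Omega}\epsilon_s^2\le C^{\log^*J}H(D).$$
Together with (1), (7), (8), and $\eta\ge C^{-\log^*n}$, this proves the lemma. ∎

### D. Construction of the Rule

*Proof of Theorem 2:* Fix $n$. The scenarios form a compact convex set of laws on a finite set, because (6) is a system of linear inequalities in the probabilities. The strategies $(p_t)$, with $p_t\in[0,1]$ measurable with respect to $\mathcal F_t$, form a finite-dimensional cube. The payoff
$$E\Big[\sum_t(p_t-f_t)^2-C^{\log^*n}H(D)\Big]$$
is continuous, convex in the strategy, and linear in the scenario. By the minimax theorem [19] and Lemma 5, one strategy makes it nonpositive in every scenario.

Given a process satisfying Assumption 1, put
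$$D_{st}=\min\{1,\lceil n\rho(X_s,X_t)\rceil/n\},\qquad f_t=\lfloor nm(X_t)\rfloor/n .$$
Let $B_t=1\{U_t\le Y_t\}$, where the $U_t$ are independent uniform variables on $[0,1]$, independent of the process. This defines a scenario.

Every $D$-Lipschitz vector $v\in[0,1]^n$ is within $1/n$, in each coordinate, of the $\rho$-Lipschitz vector with entries $\min_s\{v_s+\rho(X_s,X_t)\}$. Hence $H(D)\le2H(X^n)+2$. Average the strategy's predictions over the $U_t$. By Jensen's inequality and (1), the resulting deterministic rule satisfies the claimed bound at horizon $n$.

Let this rule predict $1/2$ after time $n$. Combine the rules for all horizons by exponential weighting with prior $1/(n(n+1))$. At time $n$ the additional risk is at most $2\log(n(n+1))$, which (1) absorbs. The final assertion follows from Theorem 1. ∎

As in [15], stationarity converts a cumulative bound into a bound at a single time.

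*Corollary 1:* There is a single rule such that every stationary process $(X_t,Y_t)$ satisfying Assumption 1 has
$$E(\hat m_n-m(X_n))^2\le C^{\log^*n}\,EH(X^n)/n .$$

*Proof:* For each $t\le n$, run the rule of Theorem 2 on the most recent $t$ samples. By stationarity, its final estimate has the same risk as the original rule at time $t$. Average these $n$ estimates and apply Jensen's inequality. ∎

## VI. $k$-NN Estimation Under Arbitrary Sampling

In this section the sequence is fixed and the labels are independent. At time $t\ge2$, the $k_t$-NN rule averages the labels of the $k_t$ nearest predecessors of $x_t$, breaking ties in time order. The number $k_t$ may depend on the sample locations but not on the labels. Let $d_t(k)$ be the distance from $x_t$ to its $k$th nearest predecessor.

*Theorem 3:*

(a) Choose $k_t<t$ to minimize $1/k+d_t(k)^2$. For every metric space, sequence, $m\in\mathcal L$, and $n\ge2$,
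$$R_n\le C^{\log^*n}(\log n)^2R^*(x^n).$$

(b) For infinitely many $n$, there are a finite metric space, a sequence, and $m\in\mathcal L$ such that, with Bernoulli labels, every choice of $(k_t)$ has
$$R_n\ge c(\log n)^2R^*(x^n).$$

*Proof:* (a) Put $u_1=1$ and $u_t=\min\{1,1/k_t+d_t(k_t)^2\}$ for $t\ge2$. The bias–variance decomposition gives $R_n\le\sum_tu_t$.

Assign $t$ to class $j\ge1$ if $2\theta^{2j}<u_t\le2\theta^{2j-2}$. There are $O(\log n)$ classes, since $u_t\ge1/n$. A point of class $j$ has fewer than $\theta^{-2j}$ predecessors within distance $\theta^j$. Thus any subset of that class with diameter at most $\theta^j$ has at most $\theta^{-2j}$ members.

Put $\delta_j=\theta^j/(2\log_2n)$, and use ball growing [2] within class $j$. Around a remaining point, increase the radius of a closed ball from zero in steps of $\delta_j$, until one step fails to double the number of remaining points inside. Keep the inner ball as a cluster, remove the outer ball, and repeat. The clusters contain at least half of the class. They have diameter at most $\theta^j$ and mutual distance at least $\delta_j$.

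Give each cluster an independent fair bit as its field. If the expected conditional variance of a bit given $Z$ is at most $c_0\le1/8$, then its mutual information with $Z$ is at least $1/4$, by Pinsker's inequality. Since $\delta_j^2\theta^{-2j}\le1/4$, these are hard fields at scale $\delta_j$ with $\beta=1$. Proposition 1 gives $\sum_tu_t\le C^{\log^*n}(\log n)^2H(x^n)$, and Theorem 1 applies.

(b) Take a 3-regular expander family [12]. That is, take arbitrarily large 3-regular graphs on which every real function $v$, with mean $\bar v$, satisfies
$$\sum_a(v_a-\bar v)^2\le C\sum_{\text{edges }aa'}(v_a-v_{a'})^2 .$$
Let the graph have $n/2$ vertices and path metric $d$. Put $\epsilon=n^{-1/3}$ and $\ell=\lfloor\frac14\log_2n\rfloor$. On pairs $(a,i)$ with $i\in\{0,1\}$, define
$$\rho((a,i),(a',i'))=\epsilon\max\{d(a,a'),\ell|i-i'|\}.$$
List all $n$ points, with $(a,0)$ and $(a,1)$ consecutive.

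Every member of $\mathcal L$ is within Euclidean distance $C\epsilon\sqrt n$ of a function that is constant on each of the two layers. Quantizing the two constants to precision $\epsilon$ gives $H(x^n)\le Cn^{1/3}$.

Take $m(a,i)=1/4+\ell\epsilon i$, with $n$ large. If $k_t\le\sqrt n$, the variance of the estimate is at least $3/(16\sqrt n)\ge\ell^2\epsilon^2/16$.

Suppose instead that $k_t>\sqrt n$. At most $6n^{1/4}$ points lie within distance $\ell\epsilon$ of $x_t$. All other predecessors occur in the neighbor order in consecutive pairs, one from each layer. At least a quarter of the neighbors therefore come from the opposite layer, and the squared bias is at least $\ell^2\epsilon^2/16$.

Summing over $t$ gives $R_n\ge cn^{1/3}(\log n)^2$. Theorem 1 completes the proof. ∎

## VII. Conclusion

For Lipschitz regression with labels in $[0,1]$, the entropy of a sample sequence determines its minimax cumulative risk. One rule attains this entropy up to a factor $C^{\log^*n}$ in every separable metric space, whatever the order of the samples and even under feedback. A tuned NN rule comes within $(\log n)^{2+o(1)}$ on fixed sequences, and the exponent 2 cannot be lowered.

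Two questions remain open. We do not know whether the factor in Theorem 2 can be made constant; the iterated logarithm enters only through Proposition 1 and Lemma 4. We also do not know whether an efficient rule can achieve the same bound.
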